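\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\pa{\partial}
\def\Lie{\operatorname{Lie}}

\title{A Lie bracket criterion for exact boundary controllability of 1-D quasilinear hyperbolic systems with zero characteristic speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $u_t+A(u)u_x=0$ on an interval, controlled from both ends, near a constant state where a characteristic speed vanishes. The system is smooth and strictly hyperbolic or, more generally, hyperbolic with constant multiplicities and with integrable eigenspaces for the nonzero speeds. We prove that if the columns of $A$ satisfy the Lie algebra rank condition at that state, then any two states close to it in $C^4$ are joined by a solution close to it in $C^1$. For analytic $A$ the condition is also necessary. The speed may be identically zero and of any multiplicity, and brackets of any length are allowed. For $C^4$ data this answers a question of Coron, Glass and Wang. The stationary components are controlled through the interaction of two moving waves, one of which carries a weak discontinuity.
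\end{abstract}

\noindent{\bf Keywords:} quasilinear hyperbolic system, zero characteristic speed, exact boundary controllability, Chow--Rashevskii theorem, return method

\noindent{\bf 2020 Mathematics Subject Classification:} 35L50, 35L60, 93B05, 93B27, 93C20

\section{Introduction and main results}

A boundary control acts on a hyperbolic system through waves that travel in from the boundary. Accordingly, the controllability theory of Li and Rao \cite{Li,LR03} assumes that no characteristic speed is zero. When a speed is identically zero, exact controllability has been obtained with the help of internal controls \cite{LR09,LY03}. With boundary controls alone, Wang and Yu \cite{WY08} control the moving components of adiabatic flow, and Hu and Wang \cite{HW} show that a linear model is not null controllable. See \cite{WY26} for a recent account. For entropy solutions, where shocks can act on a stationary field, control to constant states is studied by Glass \cite{Glass} for the Euler equations and by Zhuo, Liu and Huang \cite{ZLH} for more general conservation laws.

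The closest work is that of Coron, Glass and Wang \cite{CGW}. They treat a speed which vanishes at the reference state but can be made nonzero by moving along the other eigenvector fields. They ask in \cite[Remark 1.2]{CGW} whether boundary controllability is possible, even for special models, when a speed is identically zero. We show that it is possible for sufficiently regular data, and we identify the condition that governs both situations.

Consider the system
\begin{equation}\label{sys}
u_t+A(u)u_x=0,\qquad (t,x)\in[0,T]\times[0,L],
\end{equation}
where $\Omega\subset\R^n$ is open and $A\in C^\infty(\Omega;\R^{n\times n})$. Fix $u^*\in\Omega$. Our standing hypothesis is the following.
\begin{itemize}
\item[{\bf (S):}] Near $u^*$, the matrix $A(u)$ is diagonalizable, with real eigenvalues of constant multiplicity. One of them, $\lambda_0$, of multiplicity $n-p$ with $1\le p<n$, vanishes at $u^*$. The eigenspaces of each of the other eigenvalues form an integrable distribution.
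\end{itemize}
Integrability is automatic for simple eigenvalues, and also for systems of conservation laws by a theorem of Boillat \cite{Boillat}. We denote the nonzero eigenvalues, repeated with multiplicity, by $\lambda_1,\dots,\lambda_p$. We choose smooth right and left eigenvectors $r_j$, $\ell_j$ with $\ell_ir_j=\delta_{ij}$, so that
\begin{equation}\label{spectral}
A=\lambda_0\,\mathrm{Id}+\sum_{j=1}^p(\lambda_j-\lambda_0)\,r_j\ell_j .
\end{equation}

As in \cite{CGW}, we impose no boundary condition, and the controls are the boundary traces of the solution. A solution \emph{joins} $\varphi$ to $\psi$ if $u(0,\cdot)=\varphi$ and $u(T,\cdot)=\psi$ on $[0,L]$.

\begin{defn}
System \eqref{sys} is \emph{locally controllable at $u^*$ for $C^k$ data} if for every $\delta>0$ there are $T,\nu>0$ with the following property. Any $\varphi,\psi$ within distance $\nu$ of $u^*$ in $C^k([0,L];\R^n)$ are joined by a $C^1$ solution with $\|u-u^*\|_{C^1([0,T]\times[0,L])}\le\delta$.
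\end{defn}

For a family $\mathcal F$ of vector fields, let $\Lie_u\mathcal F$ be the set of values at $u$ of the Lie algebra that it generates. Regard the columns $A_1,\dots,A_n$ of $A$ as vector fields on $\Omega$, and consider the rank condition
\begin{itemize}
\item[{\bf (R):}] $\Lie_{u^*}\{A_1,\dots,A_n\}=\R^n$.
\end{itemize}

\begin{thm}\label{T1}
Assume {\rm (S)}. If {\rm (R)} holds, then \eqref{sys} is locally controllable at $u^*$ for $C^4$ data. Conversely, if $A$ is real analytic and \eqref{sys} is locally controllable at $u^*$ for $C^k$ data for some $k$, then {\rm (R)} holds.
\end{thm}

Condition (R) is the hypothesis of the Chow--Rashevskii theorem for the ordinary differential system $\dot u=A(u)v$, with control $v\in\R^n$. Thus, for analytic systems satisfying (S) and for $C^4$ data, the only obstruction to boundary controllability is finite-dimensional.

The new part of Theorem \ref{T1} is contained in a more precise result. Suppose that $\Lie_u\{r_1,\dots,r_p\}$ has constant dimension $n'$ near $u^*$. This holds in particular if its dimension at $u^*$ is $n$. Let $s$ be the least integer such that the brackets of length at most $s$ span this space at $u^*$. By the Frobenius theorem there is a submersion $S$, from a neighborhood of $u^*$ to $\R^{n-n'}$, with $DS\,r_j=0$ for all $j$.

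\begin{thm}\label{T2}
Assume {\rm (S)}, and assume that $\Lie_u\{r_1,\dots,r_p\}$ has constant dimension $n'$ near $u^*$. If $n'<n$, assume also that $\lambda_0\equiv0$. Let $m\ge2$ be an integer and let
\[
T\ge \frac{8nL}{\min_{1\le j\le p}|\lambda_j(u^*)|}.
\]
Then there are $\nu_0,C>0$ such that the following holds. Let $\varphi,\psi\in C^{2m}([0,L];\R^n)$ satisfy
\[
\nu:=\|\varphi-u^*\|_{C^{2m}}+\|\psi-u^*\|_{C^{2m}}\le\nu_0
\]
and, if $n'<n$,
\begin{equation}\label{compat}
S(\varphi(x))=S(\psi(x)),\qquad\forall x\in[0,L].
\end{equation}
Then $\varphi$ is joined to $\psi$ by a solution $u\in C^{m-1}([0,T]\times[0,L];\R^n)$ with
\begin{equation}\label{cost}
\|u-u^*\|_{C^{m-1}}\le C\nu^{1/s}.
\end{equation}
\end{thm}

\begin{rem}\label{R1}
If $\lambda_0\equiv0$, each curve $t\mapsto u(t,x)$ is tangent to the span of $r_1,\dots,r_p$. Hence $S(u)_t=0$, and \eqref{compat} is necessary for solutions that stay near $u^*$. The length of this curve is at most $C\|u-u^*\|_{C^1}$. By the ball-box theorem \cite{Bellaiche}, the exponent in \eqref{cost} is then optimal.
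\end{rem}

\begin{rem}
When $n'=n$, Theorem \ref{T2} also allows $\lambda_0\not\equiv0$. Its control time does not depend on the size of the solution, whereas the time of the construction in \cite{CGW} tends to infinity as $\delta\to0$. On the other hand, \cite{CGW} needs only $C^1$ data. We do not claim that our time or our regularity assumption is optimal. Model 1 in Section \ref{models} shows that, for $m\ge3$, one cannot replace $C^{2m}$ by $C^{2m-4}$.
\end{rem}

\begin{rem}
The integrability in (S) cannot be dropped. The system
\[
\pa_ty_1+\pa_xy_1=0,\qquad \pa_ty_2+\pa_xy_2=0,\qquad \pa_tz+y_1\pa_xy_2=0
\]
satisfies (R) and the rest of (S), but $\pa_xz-y_1\pa_xy_2$ does not depend on $t$.
\end{rem}

The proof uses the return method \cite{Coron}. As in \cite{CGW}, simple waves carry the system through a finite chain of constant states. At some of these states we let two waves of different speeds cross the interval together. They leave behind a stationary profile in the direction of a bracket $[r_i,r_j]$. To leading order this profile is a convolution of the two waves, as in the resonant interactions of Majda and Rosales \cite{MR}. We give the first wave a weak discontinuity, so that the convolution can be inverted by differentiation, and we use the second wave as the control. Transport along the chain turns brackets of length two into all the missing directions.

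The main difficulty is that the two waves have $m$ derivatives, while the profile has $2m$. Every nonlinear error must gain the same $m$ derivatives. Such a gain is the sum law of Rauch and Reed \cite{RR82} for semilinear systems. We prove the quasilinear version that we need, with its leading term, by differentiating along characteristic fields in the spirit of \cite{RR85}. A nilpotent approximation makes the errors small, and Schauder's theorem removes them.

Section \ref{ref} contains the rescaling and the chain of simple waves. Section \ref{inter} studies the interaction. The theorems are proved in Section \ref{proofs} and applied in Section \ref{models}. Appendix A contains a finite-dimensional argument.

\section{Construction of the reference trajectory}\label{ref}

In Sections \ref{ref} and \ref{inter} the hypotheses of Theorem \ref{T2} are in force. We take $u^*=0$ and $S(0)=0$, and we set
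\[
N=2m,\qquad c_l=\lambda_l(0)\quad(0\le l\le p).
\]
Thus $c_0=0$. Our convention for brackets is $[r,r']=Dr'\,r-Dr\,r'$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$.

\subsection{Rescaling}

A smooth change of the unknown preserves the form of \eqref{sys} and transforms the $r_j$ as vector fields. We take the components of $S$ as the last $n-n'$ coordinates. Since $\ker A(0)$ and the $r_j(0)$ span $\R^n$, we can arrange that $e_k\in\ker A(0)$ for $k>n'$.

On the leaf $\{S=0\}$ we use privileged coordinates, extended independently of $S$. We recall what they provide (\cite{Bellaiche}, \cite[Section 2.1]{Jean}). The coordinates have integer weights
\[
1=\omega_1=\dots=\omega_p<\omega_{p+1}\le\dots\le\omega_{n'}=s,
\]
and $r_j(0)=e_j$. The Taylor series of the $k$-th component of $r_j$ contains only monomials of weighted degree at least $\omega_k-1$. The polynomial fields $\hat r_j$ obtained by keeping the degree $\omega_k-1$ are complete, and $\Lie_0\{\hat r_1,\dots,\hat r_p\}=\R^{n'}$.

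Put $\omega_k=s$ for $k>n'$ and $\Delta_\eps=\operatorname{diag}(\eps^{\omega_k})$. Define
\[
\lambda_l^\eps(u)=\lambda_l(\Delta_\eps u),\qquad
r_j^\eps(u)=\eps\Delta_\eps^{-1}r_j(\Delta_\eps u),\qquad
\ell_j^\eps(u)=\eps^{-1}\ell_j(\Delta_\eps u)\Delta_\eps .
\]
On any fixed ball these functions are smooth in $(\eps,u)$ for small $\eps$, including at $\eps=0$, where
\begin{equation}\label{limit}
\lambda_l^0=c_l,\qquad r_j^0=\hat r_j,\qquad \ell_j^0=e_j^{tr}.
\end{equation}
By \eqref{spectral}, $\Delta_\eps u$ solves \eqref{sys} if and only if
\begin{equation}\label{syse}
u_t+A^\eps(u)u_x=0,\qquad
A^\eps=\lambda_0^\eps\,\mathrm{Id}+\sum_{j=1}^p(\lambda_j^\eps-\lambda_0^\eps)r_j^\eps\ell_j^\eps .
\end{equation}
From now on we work with \eqref{syse} and omit the superscript $\eps$. The flows of $r_j$ and $\hat r_j$ are denoted by $\Phi_j(\sigma,\cdot)$ and $\hat\Phi_j(\sigma,\cdot)$.

Let $y=(u_1,\dots,u_p)$, let $\pi$ be the coordinate projection onto $V=\{0\}\times\R^{n-p}$, and let $z=\pi u$. Since $\ell_ir_j=\delta_{ij}$, we have $\hat r_j=e_j+\pi\hat r_j$. In particular the brackets of the $\hat r_j$ take values in $V$. Following John \cite{John}, set
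\[
Z_l=\pa_t+\lambda_l(u)\pa_x,\qquad w_j=\ell_j(u)u_x\quad(j\ge1),\qquad
w_0=\pi\Big(u_x-\sum_{j\ge1}w_jr_j(u)\Big).
\]
For small $\eps$, the vector $u_x$ is a linear function of $w=(w_0,\dots,w_p)$, with coefficients smooth in $(\eps,u)$. Up to terms of this kind that are divisible by $\eps$,
\begin{equation}\label{first}
u_x=w_0+\sum_{j\ge1}w_j\hat r_j(u),\qquad
Z_0u=-\sum_{j\ge1}c_jw_j\hat r_j(u),\qquad Z_ly_l=0\quad(l\ge1).
\end{equation}
Each $w_l$ is obtained by applying to $u_x$ left eigenvectors for $\lambda_l$. Differentiating \eqref{syse} therefore gives
\begin{equation}\label{john}
Z_lw_l=Q_l(u,w)+\eps\,\widetilde Q_l(\eps,u,w),\qquad 0\le l\le p,
\end{equation}
where $Q_l,\widetilde Q_l$ are quadratic in $w$ with smooth coefficients. To find $Q_l$, put $\eps=0$ and use $\pa_tu_x=\pa_xu_t$ in \eqref{first}. The result is
\begin{equation}\label{Q}
\begin{aligned}
Q_l&=0\qquad(l\ge1),\\
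Q_0&=\sum_{1\le k<l\le p}(c_k-c_l)\,w_kw_l\,[\hat r_k,\hat r_l](u)-\sum_{k\ge1}c_kw_k\,D\hat r_k(u)\,w_0 .
\end{aligned}
\end{equation}

We use the following classical facts, which come from integration along characteristics (see \cite{LY85} and \cite[Proposition 3.1]{CGW}).
\begin{itemize}
\item[{\bf (C):}] Let $\bar U$ be a smooth solution for $\eps=0$ on $[0,\tau]\times\R$, constant outside a compact set, and let $q\ge2$. If $\kappa=\eps+\|u^0-\bar U(0,\cdot)\|_{W^{q,\infty}}$ is small, then \eqref{syse} has a unique $C^1$ solution on $[0,\tau]\times\R$ with initial value $u^0$, and $\|u-\bar U\|_{W^{q,\infty}}\le C\kappa$. The solution is smooth if $u^0$ is. For fixed $\eps$ it depends continuously on $u^0$ in the uniform norm, hence in $C^{q-1}$ by interpolation.
\end{itemize}
The $l$-characteristics of such a solution differ from the lines $x+c_lt$ by $O(\eps)$ in $W^{q,\infty}$.

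\subsection{The chain of constant states}

Let $\Psi_\sigma$, $0\le\sigma\le\sigma_*$, denote the flow obtained by following some of the fields $\hat r_j$ one after another, with $\Psi_0=\mathrm{Id}$. We call it a broken flow. Set $d=n'-p$.

\begin{prop}\label{span}
There are a broken flow with at most $n'$ arcs, parameters $\sigma_1\le\dots\le\sigma_d$ in $[0,\sigma_*]$, and indices $i_k,j_k\in\{1,\dots,p\}$ with $c_{i_k}\ne c_{j_k}$, such that $e_1,\dots,e_p$ and
\[
K_k=D\Psi_{\sigma_k}(0)^{-1}\,[\hat r_{i_k},\hat r_{j_k}](\Psi_{\sigma_k}(0)),\qquad 1\le k\le d,
\]
form a basis of $\R^{n'}\times\{0\}$.
\end{prop}

The proof is in Appendix A. Our trajectory will follow the curve $\Psi_\sigma(0)$ and then retrace it back to $0$.

Let $T_1>L/\min_{j\ge1}|c_j|$. Fix an open interval $I\supset[0,L]$ with $|I|<|c_j|T_1$ for all $j\ge1$. Fix also $\zeta\in C_c^\infty(I)$ equal to $1$ near $[0,L]$. We introduce a small parameter $\rho$ and always assume
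\[
0<\eps\le\rho^3 .
\]

\begin{defn}
A function $v$ on $I$ is \emph{admissible at} the constant state $\bar u$ if, in $W^{N,\infty}(I)$, we have $v-\bar u=O(\rho^2)$ and the first $p$ components of $v-\bar u$ are $O(\rho^3)$.
\end{defn}

All statements below hold for $\rho$ small enough. The constants in $O(\cdot)$ may depend on the constants in the hypotheses. They never depend on $\rho$, on $\eps$, or on the particular data and controls.

Estimates on derivatives of top order hold almost everywhere, and it is enough to prove them for mollified data. Indeed, by (C), the corresponding solutions and their characteristic flows converge in $C^1$. Weak-$*$ convergence in $L^\infty$ is preserved by composition with diffeomorphisms that converge in $C^1$. So the estimates pass to the limit.

In the next two propositions, $\xi(t)$ is the $0$-characteristic ending at $(T_1,x)$.

\begin{prop}[Transport step]\label{move}
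Let $v$ be admissible at $\bar u$, and let $\bar u^+=\hat\Phi_j(\sigma,\bar u)$. Fix $\theta\in C_c^\infty(\R)$ equal to $0$ near $\bar I$ and to $\sigma$ near $\bar I-c_jT_1$. The solution with initial value
\[
u^0=\hat\Phi_j(\theta,\bar u)+\zeta\,(v-\bar u)
\]
exists on $[0,T_1]\times\R$ and is $O(1)$ in $W^{N,\infty}$. Moreover $u(T_1,\cdot)$ is admissible at $\bar u^+$, and for $x\in I$ and $0\le q\le N$,
\begin{equation}\label{moveeq}
\pa_x^q(u-\bar u^+)(T_1,x)=D_u\hat\Phi_j(\sigma,\bar u)\,\big(\pa_x^q(u^0-\bar u)\big)(\xi(0))+O(\rho^3).
\end{equation}
\end{prop}

\begin{prop}[Final step]\label{final}
Let $v$ be admissible at $0$. For $1\le l\le p$, let $h_l$ lie in the unit ball of $W^{N,\infty}(\R)$ and have support in $\bar I-c_lT_1$. The solution with initial value $u^0=\zeta v+\rho^2\sum_lh_le_l$ exists on $[0,T_1]\times\R$ and is $O(\rho^2)$ in $W^{N,\infty}$. For $x\in I$ and $0\le q\le N$,
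\begin{equation}\label{finaleq}
\pa_x^qu(T_1,x)=(\pa_x^qu^0)(\xi(0))+\rho^2\sum_{l=1}^p(h_l\circ\tilde\kappa_l)^{(q)}(x)\,e_l+O(\rho^3).
\end{equation}
Here $\tilde\kappa_l(x)$ is the foot at $t=0$ of the $l$-characteristic through $(T_1,x)$, and $\tilde\kappa_l(x)=x-c_lT_1+O(\eps)$ in $W^{N,\infty}$.
\end{prop}

\begin{proof}[Proof of Propositions \ref{move} and \ref{final}]
Existence and the bounds follow from (C), with $\bar U=\hat\Phi_j(\theta(x-c_jt),\bar u)$ and $\bar U=0$ respectively. Since $\lambda_l-c_l$ is divisible by $\eps$, equation \eqref{john} gives
\[
Z_l\pa_x^qw_l=\pa_x^qQ_l+O(\eps),\qquad q\le N-1.
\]
Together with \eqref{first}, this has two consequences for $0\le q\le N$.
\begin{itemize}
\item[(a)] For $l\ge1$, $\pa_x^qy_l$ varies by $O(\eps)$ along the $l$-characteristics.
\item[(b)] If $Q_0$ and all the $w_l\,\pi\hat r_l(u)$, $l\ge1$, are $O(\rho^3)$ in $W^{N-1,\infty}(\R)$ at each time, then $\pa_x^qz$ varies by $O(\rho^3)$ along the $0$-characteristics.
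\end{itemize}
In Proposition \ref{final} we have $u=O(\rho^2)$ in $W^{N,\infty}$ and $\pi\hat r_l(0)=0$. Hence (b) applies, and \eqref{finaleq} follows from (a) and (b).

For Proposition \ref{move}, make the change of unknown $u=\hat\Phi_j(u'_j,\,u'-u'_je_j)$. It is a diffeomorphism of $\R^n$ that preserves $y$. So \eqref{limit}--\eqref{Q}, (a) and (b) hold in the new coordinates, where in addition $\hat r_j=e_j$. By (a), $w_l=O(\rho^3)$ in $W^{N-1,\infty}$ for $l\notin\{0,j\}$. Every nonzero term of $Q_0$, and every nonzero $w_l\pi\hat r_l$, now contains such a factor. Thus (b) applies.

Together, (a) and (b) give admissibility and \eqref{moveeq} in the new coordinates, where $\hat\Phi_j(\sigma,\cdot)$ is a translation. On a perturbation of a constant state which is $O(\rho^2)$ in $W^{N,\infty}$, the change of unknown acts by its differential, up to $O(\rho^4)$. This gives the result in the original coordinates.
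\end{proof}

\section{Interaction of two waves}\label{inter}

Fix a constant state $\bar u$ and indices $i,j\ge1$ with $c_i\ne c_j$. Put
\[
\tau=5T_1,\qquad B=[\hat r_i,\hat r_j](\bar u),\qquad \gamma=1-c_j/c_i .
\]

\subsection{The two waves}

Choose $\alpha_0$ so that the line $x=\alpha_0+c_it$ meets the midpoint of $I$ at time $\tau/2$. This line meets $x\in\bar I$ at the time $t^0(x)=(x-\alpha_0)/c_i\in(2T_1,3T_1)$. The line of speed $c_j$ through that point starts from
\[
\chi^0(x)=x-c_jt^0(x)=\alpha_0+(c_i-c_j)\,t^0(x).
\]
The map $\chi^0$ is affine with slope $\gamma\neq0$. Let $J_j=\chi^0(\bar I)$. A line of speed $c_j$ issued from $J_j$ lies in $\bar I$ only at times in $(T_1,4T_1)$.

The compact interval $\Sigma=\{x-c_it:\ x\in\bar I,\ T_1\le t\le4T_1\}$ is disjoint from $\bar I$ and from $\bar I-c_i\tau$. Take $\vartheta\in C_c^\infty(\R)$ equal to $1$ near $\Sigma$, with support disjoint from these two sets. Define
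\[
a(\alpha)=b_0\,\vartheta(\alpha)\,\big((c_j-c_i)(\alpha-\alpha_0)\big)_+^m,\qquad J_i=\operatorname{supp}a .
\]
The constant $b_0$ is chosen so that
\begin{equation}\label{dirac}
a^{(m+1)}=b\,\delta_{\alpha_0}\ \text{ near }\Sigma,\qquad
b=\operatorname{sgn}(c_i)\Big(\frac{c_j}{c_j-c_i}\Big)^m .
\end{equation}
The sets $J_i$ and $J_j$ lie on opposite sides of $\alpha_0$, and $\alpha_0\notin J_j$. Hence
\begin{equation}\label{disjoint}
J_i,\ J_j,\ \bar I\ \text{ are pairwise disjoint},\qquad (J_l+c_l\tau)\cap\bar I=\emptyset\quad(l=i,j).
\end{equation}

For $g\in W^{m,\infty}(\R)$ with support in $J_j$, and for $x\in\bar I$, let
\begin{align*}
F_g(x)&=c_i\int_0^\tau a'(x-c_it)\,g(x-c_jt)\,dt\\
&=\operatorname{sgn}(c_i)\int_\R a'(\alpha)\,g\Big(\chi^0(x)+\frac{c_j}{c_i}(\alpha-\alpha_0)\Big)\,d\alpha .
\end{align*}
In the last integral the factor containing $g$ is supported in $\Sigma$. Differentiating $m$ times and integrating by parts, we get $F_g^{(m)}=g\circ\chi^0$ from \eqref{dirac}. Since $\alpha-\alpha_0$ has a fixed sign on $J_i$, the functions $F_g,\dots,F_g^{(m-1)}$ vanish at one endpoint of $I$, which does not depend on $g$. If $\mathcal I$ denotes the $m$-fold primitive from that endpoint, then
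\begin{equation}\label{prim}
F_g=\mathcal I(g\circ\chi^0)\quad\text{on }I.
\end{equation}

\begin{prop}[Interaction step]\label{write}
Let $v$ be admissible at $\bar u$. Let $g$ lie in the unit ball of $W^{m,\infty}(\R)$ and have support in $J_j$. The solution with initial value
\[
u^0=\Phi_i\big(\rho a,\Phi_j(\rho g,\bar u)\big)+\zeta\,(v-\bar u)
\]
exists on $[0,\tau]\times\R$, and $u-\bar u=O(\rho)$ in $W^{m,\infty}$. The restriction of $u(\tau,\cdot)$ to $I$ belongs to $W^{N,\infty}(I)$ and is admissible at $\bar u$. For $x\in I$,
\begin{align}
u(\tau,x)&=u^0(\xi(0))+\rho^2F_g(x)\,B+O(\rho^3),\label{low}\\
\pa_x^Nu(\tau,x)&=(\pa_x^Nu^0)(\xi(0))+\rho^2\gamma^m g^{(m)}(\chi(x))\,B+O(\rho^3).\label{top}
\end{align}
Here $\xi$ is the $0$-characteristic ending at $(\tau,x)$. It meets the $i$-characteristic issued from $\alpha_0$ at one point, and $\chi(x)$ is the foot of the $j$-characteristic through that point. On a fixed neighborhood of $\bar I$ we have $\chi=\chi^0+O(\eps)$ in $W^{m,\infty}$.
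\end{prop}

Existence and the $W^{m,\infty}$ bound follow from (C). The assertion on $\chi$ follows from the implicit function theorem.

For the other assertions we first mollify $a$, $g$ and $\zeta(v-\bar u)$. We enlarge $J_i$ and $J_j$ slightly, keeping \eqref{disjoint}. The estimates will depend on $a$ only through $\|a\|_{W^{m,\infty}}+\|a^{(m+1)}\|_{L^1}$, which stays bounded under mollification.

\subsection{The gain of regularity}

For $l=i,j$, let $\eta_l$ solve $Z_l\eta_l=0$ with a fixed smooth initial value, equal to $0$ near $J_l$ and to $1$ outside a small neighborhood of $J_l$. We consider four vector fields, called \emph{letters}:
\[
X=Z_j,\ \ \eta_j\pa_x\quad(\text{the $X$-letters}),\qquad
Y=Z_i,\ \ \eta_i\pa_x\quad(\text{the $Y$-letters}).
\]
A \emph{word} is a product of letters, possibly empty. The \emph{unknowns} are the components of $w$ together with $\pa_x\eta_i$ and $\pa_x\eta_j$. If $f$ is a component of $w_l$, or if $f=\pa_x\eta_l$, we write $Z_f=Z_l$.

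A \emph{monomial} is a product
\[
c(\eps,u,\eta_i,\eta_j)\,(W_1f_1)\cdots(W_kf_k),
\]
where $c$ is smooth, the $W$'s are words and the $f$'s are unknowns. A word or a monomial has \emph{type} $(q_1,q_2)$ if it contains in total at most $q_1$ $X$-letters and at most $q_2$ $Y$-letters.

\begin{prop}\label{algebra}
Let $W$ be a word of type $(q_1,q_2)$.
\begin{itemize}
\item[\rm(i)] For each unknown $f$, $Z_fWf$ is a sum of monomials of type $(q_1,q_2)$.
\item[\rm(ii)] If $f=w_l$ with $l\ge1$, each of these monomials is divisible by $\eps$ or has a factor $W'w_l$.
\item[\rm(iii)] If $W$ contains only the letters $X$ and $Y$, then $Z_lWw_l-WQ_l$ is a sum of monomials of type $(q_1,q_2)$ divisible by $\eps$, for $0\le l\le p$.
\end{itemize}
\end{prop}

\begin{proof}
For the empty word, use \eqref{john}, \eqref{Q} and $Z_l\pa_x\eta_l=-(\pa_x\lambda_l)\,\pa_x\eta_l$.

The first derivatives of $u,\eta_i,\eta_j$ are linear combinations of the unknowns with smooth coefficients. So a letter applied to a monomial gives monomials with at most one more letter of the same kind. Next, $[Z_l,X]=0$ if $c_l=c_j$, and
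\begin{align*}
[Z_l,X]&=\frac{Z_l\lambda_j-X\lambda_l}{\lambda_l-\lambda_j}\,(Z_l-X)&&\text{if }c_l\ne c_j,\\
[Z_l,\eta_j\pa_x]&=(\pa_x\eta_j)(Z_l-X)-(\pa_x\lambda_l)\,\eta_j\pa_x&&\text{for all }l.
\end{align*}
The same formulas hold with $i,Y$ in place of $j,X$. Thus the commutator of $Z_l$ with a letter $P$ is a combination of $Z_l$ and of letters of the same kind as $P$. Its coefficients are sums of monomials of type $(0,0)$, and they are divisible by $\eps$ when $P$ is $X$ or $Y$. The three statements follow by induction from
\[
Z_lPWf=PZ_lWf+[Z_l,P]Wf.\qedhere
\]
\end{proof}

From now on all words have type $(m,m-1)$, so their length is at most $N-1$. Let $\alpha(t,x)$ and $\beta(t,x)$ be the feet of the $i$- and $j$-characteristics through $(t,x)$. Set
\[
\mu=1+|a^{(m+1)}(\alpha)|.
\]
This weight is constant along the integral curves of $Y$. If $c_l\neq c_i$, then $Z_l\alpha=c_l-c_i+O(\eps)$, so that
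\begin{equation}\label{transv}
\int_0^\tau\mu\,dt=O(1)\quad\text{along every $l$-characteristic}.
\end{equation}
Put $\mu_W=\mu$ if $W$ has exactly $m$ $X$-letters, and $\mu_W=1$ otherwise.

We shall use one more consequence of the equations. Eliminate the time derivatives by means of \eqref{first}--\eqref{Q}. A derivative of $w$ of order $q$ then becomes a polynomial in $w,\dots,\pa_x^qw$. For the derivatives of $w_l$, $l\ge1$, and of $\pa_tw_0$, every term is divisible by $\eps$ or contains some $\pa_x^{q'}w_{l'}$ with $l'\ge1$. Consequently, at any point where
\begin{equation}\label{quiet}
\pa_x^qw_0=O(1),\qquad \pa_x^qw_l=O(\rho^3)\qquad(l\ge1,\ q\le N-1),
\end{equation}
all space-time derivatives of order at most $N-1$ of $w_1,\dots,w_p$ are $O(\rho^3)$, and
\begin{equation}\label{convert}
Y^{q_2}X^{q_1}w_0=c_i^{q_2}c_j^{q_1}\,\pa_x^{q_1+q_2+1}u+O(\rho^3),\qquad q_1+q_2\le N-1.
\end{equation}

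\medskip
\noindent\emph{Values at $t=0$.} Outside $J_i\cup J_j$ we have $u^0=\bar u+\zeta(v-\bar u)$, and \eqref{quiet} holds. There every $Wf$ is $O(1)$, $Ww_0=O(\rho^2)$, and $Ww_l=O(\rho^3)$ for $l\ge1$.

Near $\{0\}\times J_j$, local uniqueness shows that $u$ is the simple wave $\Phi_j(G,\bar u)$, where $XG=0$ and $G(0,\cdot)=\rho g$. In this region $\eta_j=0$ and $\eta_i=1$, and the only nonzero unknown is $w_j=\pa_xG$. It satisfies $Xw_j=-(\pa_x\lambda_j)w_j$. Hence $X\pa_x^qw_j$ is $\eps$ times a polynomial in the $x$-derivatives of $w_j$, each term of which carries at most $q$ derivatives in total. Since $Y=X+(\lambda_i-\lambda_j)\pa_x$, only the $Y$-letters raise the number of derivatives. There are at most $m-1$ of them, so every $Ww_j$ is $O(1)$ on $\{0\}\times J_j$. On this set we also have
\[
Y^qw_j=\rho(c_i-c_j)^qg^{(q+1)}+O(\eps),\qquad Y^{q_2}X^{q_1}w_j=O(\eps)\quad(q_1\ge1).
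\]

The same argument applies on $\{0\}\times J_i$, with the roles exchanged. The only nonzero unknown is $w_i$. The derivative $\pa_x^mw_i=\rho a^{(m+1)}$ can now occur, but only linearly, and only for words with $m$ $X$-letters. So $Ww_i=O(\mu_W)$ there, and the analogous two formulas hold with errors $O(\eps\mu_W)$.

\medskip
Call $Wf$ \emph{critical} if $W$ has exactly $m$ $X$-letters and $Z_f=Y$.

\begin{prop}\label{gain}
On $[0,\tau]\times\R$, the critical quantities $Wf$ are $O(\mu)$ and the others are $O(1)$.
\end{prop}

\begin{proof}
We have just seen this at $t=0$. For the empty word it follows from (C). Assume it for words of length less than $q$, where $q\ge1$. For the words of length $q$, let $M_1(t)$ be the supremum on $[0,t]\times\R$ of the critical $|Wf|/\mu$, and let $M_2(t)$ be that of the other $|Wf|$. Both are finite, because the solution is smooth and constant for large $|x|$.

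Consider a monomial of $Z_fWf$. By Proposition \ref{algebra}(i), it has at most one critical factor, and none if $W$ has fewer than $m$ $X$-letters. If it has a factor of length $q$, then its other factors have length $0$ and are bounded.

If $Wf$ is critical, it follows that $|YWf|\le C\mu(1+M_1+M_2)$. As $Y\mu=0$,
\[
M_1(t)\le C+C\int_0^t(M_1+M_2).
\]
If $Wf$ is not critical, there are two cases. When $Z_f=Y$, no critical factor occurs, and $|Z_fWf|\le C(1+M_2)$. When $Z_f\ne Y$, we have $|Z_fWf|\le C\mu(1+M_1)+CM_2$, and \eqref{transv} applies. In both cases
\[
M_2(t)\le C+CM_1(t)+C\int_0^tM_2 .
\]
Insert the first inequality in the second and apply Gronwall's lemma to $M_1+M_2$.
\end{proof}

\subsection{Proof of Proposition \ref{write}}

\noindent\emph{Step 1: the moving components at time $\tau$.} Let $l\ge1$ and follow the $l$-characteristic ending at $(\tau,x)$, with $x\in I$. By \eqref{disjoint}, its foot is outside $J_i$ if $c_l=c_i$, and outside $J_j$ if $c_l=c_j$. So in all cases $\int\mu\,dt=O(1)$ along it, and all the $Ww_l$ are $O(\rho^3)$ at its foot. Propositions \ref{algebra}(ii) and \ref{gain} give
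\[
|Z_lWw_l|\le C\mu\Big(\eps+\sum_{W'}|W'w_l|\Big).
\]
By Gronwall's lemma, $Ww_l(\tau,x)=O(\rho^3)$.

Near $\{\tau\}\times\bar I$ we have $\eta_i=\eta_j=1$. There, each $\pa_x^q$ with $q\le N-1$ is a word of type $(m,m-1)$. Thus \eqref{quiet}, and hence \eqref{convert}, hold on $\{\tau\}\times I$.

\medskip
\noindent\emph{Step 2: the two waves.} In Steps 2 and 3 we use only the words $W=Y^{q_2}X^{q_1}$. By Propositions \ref{algebra}(iii) and \ref{gain}, $Z_lWw_l=O(\eps\mu_W)$ for $l\ge1$. Integrating from the values at $t=0$, we obtain on $[0,\tau]\times\R$
\begin{equation}\label{waves}
\begin{aligned}
X^qw_i&=\rho\,(c_j-c_i)^q\,a^{(q+1)}(\alpha)+O(\rho^3\mu_{X^q}),&&0\le q\le m,\\
Y^qw_j&=\rho\,(c_i-c_j)^q\,g^{(q+1)}(\beta)+O(\rho^3),&&0\le q\le m-1.
\end{aligned}
\end{equation}
All the other $Ww_l$, $l\ge1$, are $O(\rho^3\mu_W)$. In particular $Ww_l=O(\rho\mu_W)$ whenever $l\ge1$.

\medskip
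\noindent\emph{Step 3: the component $w_0$.} Proposition \ref{algebra}(iii) gives $Z_0Ww_0=WQ_0+O(\eps\mu)$. By \eqref{Q}, each monomial of $WQ_0$ has at least two factors $W'w_l$, and at least one of them has $l\ge1$. At most one of the words $W'$ contains $X^m$. Therefore
\[
|Z_0Ww_0|\le C\mu\Big(\rho^2+\sum_{W'}|W'w_0|\Big).
\]
The foot of $\xi$ is outside $J_i\cup J_j$. So \eqref{transv} and Gronwall's lemma give $Ww_0=O(\rho^2)$ along $\xi$. By \eqref{convert}, the $x$-derivatives of $u(\tau,\cdot)$ of orders $1,\dots,N$ are $O(\rho^2)$ on $I$. Their first $p$ components are $O(\rho^3)$, because $w_0$ takes values in $V$.

Now take $W=Y^{m-1}X^m$. Along $\xi$, a monomial of $WQ_0$ is $O(\rho^3\mu)$ if it contains some $W'w_0$ or has at least three factors. A letter that falls on a coefficient of $Q_0$ creates a third factor. Thus only the terms $(c_k-c_l)\,W(w_kw_l)\,[\hat r_k,\hat r_l](u)$ remain. By Step 2 and the Leibniz rule, all the resulting products are $O(\rho^3\mu)$ except $(X^mw_i)(Y^{m-1}w_j)$. Since $u=\bar u+O(\rho)$,
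\[
Z_0Ww_0=\rho^2(c_i-c_j)^m(c_j-c_i)^m\,a^{(m+1)}(\alpha)\,g^{(m)}(\beta)\,B+O(\rho^3\mu).
\]
Integrate along $\xi$ and use \eqref{convert} at both ends. This gives
\begin{multline}\label{topint}
\pa_x^Nu(\tau,x)=(\pa_x^Nu^0)(\xi(0))\\
+\rho^2\,\frac{(c_i-c_j)^m(c_j-c_i)^m}{c_i^{m-1}c_j^m}\,B\int_0^\tau a^{(m+1)}(\alpha)\,g^{(m)}(\beta)\,dt+O(\rho^3).
\end{multline}

\medskip
\noindent\emph{Step 4: order zero.} Put $a_*(t)=a(x-c_it)$ and $g_*(t)=g(x-c_jt)$. Both functions vanish at $t=0$ and at $t=\tau$. Since $m\ge2$, the functions $a'$ and $g'$ are Lipschitz. So \eqref{first} and \eqref{waves} give, along $\xi$,
\[
\dot u=\rho\,\dot a_*\,\hat r_i(u)+\rho\,\dot g_*\,\hat r_j(u)+O(\rho^3).
\]
Hence $u=\bar u+\rho a_*\hat r_i(\bar u)+\rho g_*\hat r_j(\bar u)+O(\rho^2)$. We insert this in the right side and integrate:
\begin{align*}
u(\tau,x)-u^0(\xi(0))
&=\rho^2\int_0^\tau\big(\dot a_*g_*\,D\hat r_i\,\hat r_j+a_*\dot g_*\,D\hat r_j\,\hat r_i\big)(\bar u)\,dt+O(\rho^3)\\
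&=-\rho^2B\int_0^\tau\dot a_*g_*\,dt+O(\rho^3).
\end{align*}
This is \eqref{low}. As $B\in V$, it completes the proof of admissibility.

\medskip
\noindent\emph{Step 5: removal of the mollification.} First let the mollified $a$ tend to $a$, keeping the other data smooth. The maps $\alpha,\beta,\xi$ converge in $C^1$. Along $\xi$, the factor $g^{(m)}(\beta)$ vanishes unless $\alpha$ lies in the neighborhood of $\Sigma$ where \eqref{dirac} holds. Also $Z_0\alpha=-c_i+O(\eps)$. So the integral in \eqref{topint} converges boundedly to
\[
\frac{b}{|c_i|}\,g^{(m)}(\chi(x))+O(\eps).
\]
By \eqref{dirac}, the product of $b/|c_i|$ and the fraction in \eqref{topint} is $\gamma^m$. This proves \eqref{top} for smooth $g$ and $v$. The general case follows by the limiting argument of Section \ref{ref}. \qed

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{proofs}

Let $\Pi$ be the coordinate projection onto $\R^{n'}\times\{0\}$.

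\begin{prop}\label{scaled}
Let $T$ be as in Theorem \ref{T2}. There are $\rho\in(0,1)$ and $M>0$ with the following property. If $0<\eps\le\rho^3$ and $\|\varphi\|_{C^N},\|\psi\|_{C^N}\le\rho^3$, then \eqref{syse} has a solution on $[0,T]\times[0,L]$ with
\[
\|u\|_{C^{m-1}}\le M,\qquad u(0,\cdot)=\varphi,\qquad \Pi u(T,\cdot)=\Pi\psi .
\]
\end{prop}

\begin{proof}
Fix a linear extension operator $E$ from functions on $[0,L]$ to functions supported in a fixed compact subset of $I$. We take it bounded for both the $C^0$ and the $W^{N,\infty}$ norms.

\medskip
\noindent\emph{Step 1: the trajectory.} Start from $E\varphi$, which is admissible at $0$. Follow the curve $\Psi_\sigma(0)$ of Proposition \ref{span} by transport steps. At the state $\Psi_{\sigma_k}(0)$ insert an interaction step, with indices $(i_k,j_k)$ and a control $g_k$. Then retrace the curve back to $0$ by transport steps. End with a final step with controls $h_1,\dots,h_p$. Each step takes as $v$ the restriction to $I$ of the state produced by the previous one.

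There are at most $2n'+d$ transport steps. So the total duration is $T_1$ times an integer which is at most $2n'+6d+1<8n$. We can therefore choose $T_1>L/\min_{j\ge1}|c_j|$ so that the duration is exactly $T$.

The pieces agree on $[0,L]$ at the junction times. So do their derivatives up to order $m-1$, because the equation expresses time derivatives through space derivatives. We obtain a solution $u$ which is $O(1)$ in $C^{m-1}([0,T]\times[0,L])$.

The controls $(g_1,\dots,g_d,h_1,\dots,h_p)$ range over the set $\mathcal K$ defined by the norm and support conditions of Propositions \ref{final} and \ref{write}. This set is convex, and compact for the uniform norm.

\medskip
\noindent\emph{Step 2: the final state.} Let $\xi(t;x)$ be the $0$-characteristic ending at $(T,x)$, continued backward through all the steps. Then $\xi(t;x)=x+O(\eps)$ in $W^{m,\infty}$ with respect to $x$. In particular, for $x\in[0,L]$, it stays in the interior of the set $\{\zeta=1\}$.

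Let $\chi_k$, $\chi_k^0$, $\gamma_k$ and $\mathcal I_k$ be the objects attached to the $k$-th interaction step, and let $t_k$ be the time at which that step ends. Put $\kappa_k(x)=\chi_k(\xi(t_k;x))$ for $x\in I$. Then $\kappa_k=\chi_k^0+O(\eps)$ in $W^{m,\infty}(I)$. Hence, in $L^\infty(I)$,
\begin{equation}\label{comp}
g_k\circ\kappa_k=g_k\circ\chi_k^0+O(\eps),\qquad
(g_k\circ\kappa_k)^{(m)}=\gamma_k^m\,g_k^{(m)}\circ\kappa_k+O(\eps).
\end{equation}
Define the remainder $R$ on $[0,L]$ by
\begin{equation}\label{rem}
\rho^{-2}u(T,\cdot)=\sum_{k=1}^d\mathcal I_k(g_k\circ\kappa_k)\,K_k+\sum_{l=1}^p(h_l\circ\tilde\kappa_l)\,e_l+R .
\end{equation}

We compose \eqref{moveeq}, \eqref{low}, \eqref{top} and \eqref{finaleq} along $\xi$, at the orders $0$ and $N$. The matrices in \eqref{moveeq} that come after the $k$-th interaction have product $D\Psi_{\sigma_k}(0)^{-1}$. So the vector $B$ of that interaction is carried to $K_k$. The datum $\varphi$ contributes $O(\rho^3)$. With \eqref{prim} and \eqref{comp}, we find that $R$ and $R^{(N)}$ are $O(\rho)$ in $L^\infty(0,L)$. By interpolation,
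\begin{equation}\label{Rsmall}
\|R\|_{W^{N,\infty}(0,L)}=O(\rho),\quad\text{uniformly on }\mathcal K.
\end{equation}

\medskip
\noindent\emph{Step 3: the fixed point.} Given controls in $\mathcal K$, use the basis of Proposition \ref{span} to write
\[
\Pi(\rho^{-2}\psi-R)=\sum_{k=1}^df_kK_k+\sum_{l=1}^p\tilde f_le_l .
\]
By \eqref{Rsmall}, the functions $f_k,\tilde f_l$ are $O(\rho)$ in $W^{N,\infty}(0,L)$. Define new controls, extended by zero, by
\[
g_k^{\rm new}=(Ef_k)^{(m)}\circ\kappa_k^{-1},\qquad h_l^{\rm new}=(E\tilde f_l)\circ\tilde\kappa_l^{-1}.
\]
They are $O(\rho)$ in $W^{m,\infty}$ and $W^{N,\infty}$ respectively. They have the required supports, since $\kappa_k$ and $\tilde\kappa_l$ are $O(\eps)$-close to $\chi_k^0$ and $x\mapsto x-c_lT_1$. For small $\rho$, which we now fix, this defines a map from $\mathcal K$ to itself.

This map is continuous. Indeed, let a sequence of controls converge uniformly. By (C), the solutions converge in $C^1$ at each step. So the maps $\kappa_k,\tilde\kappa_l$, their inverses, and $R$ converge uniformly. Then $Ef_k$ and $E\tilde f_l$ converge uniformly and stay bounded in $W^{N,\infty}$. Since $m<N$, the functions $(Ef_k)^{(m)}$ converge uniformly as well.

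Schauder's theorem gives a fixed point. For it, $g_k\circ\kappa_k=(Ef_k)^{(m)}$ on $I$. As $Ef_k$ has compact support in $I$, we get $\mathcal I_k(g_k\circ\kappa_k)=Ef_k$. Also $h_l\circ\tilde\kappa_l=E\tilde f_l$. Now \eqref{rem} gives $\Pi u(T,\cdot)=\Pi\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We may suppose $\nu>0$. In the coordinates of Section \ref{ref}, the data have $C^N$ norms at most $C_0\nu$. Take $\eps=(C_0\nu\rho^{-3})^{1/s}$, which is at most $\rho^3$ if $\nu_0$ is small. All the weights are at most $s$, so Proposition \ref{scaled} applies to $\Delta_\eps^{-1}\varphi$ and $\Delta_\eps^{-1}\psi$.

Applying $\Delta_\eps$ to the resulting solution gives a solution $u$ of \eqref{sys}, with $C^{m-1}$ norm at most $M\eps$. This is \eqref{cost}. The solution starts from $\varphi$ and satisfies $\Pi u(T,\cdot)=\Pi\psi$. If $n'<n$, the remaining coordinates are $S(u)$. They agree with those of $\psi$ by Remark \ref{R1} and \eqref{compat}.
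\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We return to the unscaled system. Assume (R). Let $\mathcal J$ be the set of germs of smooth functions $f$ at $u^*$ such that $f$ and all its iterated derivatives $r_{j_1}\cdots r_{j_q}f$ vanish at $u^*$. This is an ideal, and it is stable under the $r_j$.

\smallskip
\emph{Case 1: $\lambda_0\in\mathcal J$.} Consider the $C^\infty$-module generated by the $r_j$, their iterated brackets, and the vector fields whose components lie in $\mathcal J$. It is a Lie algebra, by the two properties of $\mathcal J$. It contains the columns of $A$, by \eqref{spectral}. Its set of values at $u^*$ is $\Lie_{u^*}\{r_1,\dots,r_p\}$. So (R) gives $n'=n$, and Theorem \ref{T2} applies with $m=2$.

\smallskip
\emph{Case 2: $\lambda_0\notin\mathcal J$.} For suitable indices, the function
\[
(\sigma_1,\dots,\sigma_q)\mapsto\lambda_0\big(\Phi_{j_q}(\sigma_q,\cdot)\circ\dots\circ\Phi_{j_1}(\sigma_1,\cdot)(u^*)\big)
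\]
has a nonzero mixed derivative at the origin. Hence arbitrarily small $\sigma_k$ lead to a state $u^\sharp$ with $\lambda_0(u^\sharp)\ne0$. This is the situation of \cite[Theorem 1.1]{CGW}. We recall its proof, which does not need the eigenvalues to be simple.

Given $\delta$, choose the $\sigma_k$ small. Each arc is realized by the simple wave with initial value $\Phi_{j_k}(\sigma_k\theta_k(x),\bar u)$. Here $\bar u$ is the previous constant state, and $\theta_k$ is a fixed cutoff equal to $0$ near $\bar I$ and to $1$ near $\bar I-c_{j_k}T_1$. These waves are smooth on $[0,T_1]\times\R$ and lie within $\delta/2$ of $u^*$ in $C^1$. Perturb their initial values by $\zeta(v-\bar u)$, as before. By continuous dependence, $\varphi$ is driven to a state within $C\nu$ of $u^\sharp$ in $C^1$. The symmetry $(t,x)\mapsto(-t,L-x)$ likewise gives a solution from a state within $C\nu$ of $u^\sharp$ to $\psi$.

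No speed vanishes at $u^\sharp$. By the theorem of Li and Rao \cite{Li,LR03}, in any time larger than $\max_lL/|\lambda_l(u^\sharp)|$, two sufficiently small $C^1$ perturbations of $u^\sharp$ are joined by a solution that is $C^1$-close to $u^\sharp$. Concatenating the three solutions gives the result for small $\nu$.

\smallskip
\emph{Converse.} Let $A$ be analytic and suppose that (R) fails. By Nagano's theorem \cite{Nagano}, $\Omega$ is partitioned into maximal integral manifolds of the Lie algebra generated by $A_1,\dots,A_n$. The one through $u^*$ has dimension less than $n$, hence measure zero. Let $u$ be a $C^1$ solution with $u(0,\cdot)=u^*$. For each $x$ we have $\pa_tu=-\sum_k(\pa_xu_k)A_k(u)$, so $u(t,x)$ stays in that manifold. Hence there are constant states arbitrarily close to $u^*$ that cannot be reached in any time.
\end{proof}

\section{Some models}\label{models}

\noindent{\bf Model 1:} the system of conservation laws
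\[
\pa_ty_1+\pa_xy_1=0,\qquad \pa_ty_2-\pa_xy_2=0,\qquad \pa_tz+\pa_x(y_1y_2)=0 .
\]
The speeds are $1,-1,0$ at every state. We have $r_1=(1,0,y_2)^{tr}$, $r_2=(0,1,-y_1)^{tr}$ and $[r_1,r_2]=(0,0,-2)^{tr}$. So Theorem \ref{T2} applies with $n'=3$ and $s=2$.

This model also shows why the number of derivatives doubles. Take a $C^{m-1}$ solution with $y=0$ at times $0$ and $T$. Then $y_1=a(x-t)$ and $y_2=g(x+t)$, where $a$ and $g$, extended by zero, lie in $C_c^{m-1}(\R)$. It follows that
\[
z(T,x)-z(0,x)=-2\,(a*g)'(2x),
\]
and this function is of class $C^{2m-3}$. Hence, for $m\ge3$, Theorem \ref{T2} fails for data that are only of class $C^{2m-4}$.

\medskip
\noindent{\bf Model 2:} plane waves in a two-dimensional hypoelastic solid \cite{Truesdell}, with the Jaumann stress rate, in the Lagrangian mass coordinate:
\begin{align*}
\pa_t\tau&=\pa_xv_1,& \pa_tv_1&=\pa_x(\sigma_1-P(\tau)),& \tau\,\pa_t\sigma_1&=G\,\pa_xv_1-\sigma_2\,\pa_xv_2,\\
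\pa_tf&=\pa_xv_2,& \pa_tv_2&=\pa_x\sigma_2,& \tau\,\pa_t\sigma_2&=(G+\sigma_1)\,\pa_xv_2 .
\end{align*}
Here $\tau>0$ is the specific volume, $f$ the shear deformation and $(v_1,v_2)$ the velocity. The deviatoric stress has normal component $\sigma_1$ and shear component $\sigma_2$. The shear modulus $G$ is a positive constant, and the pressure $P$ is smooth with $P'<0$.

At a state with $\sigma_1=\sigma_2=0$ there are four simple nonzero speeds, namely $\pm\sqrt{G/\tau-P'(\tau)}$ and $\pm\sqrt{G/\tau}$. Nearby, the range of $A$ is spanned by $\pa_{v_1}$, $\pa_{v_2}$ and
\[
E_1=\tau\pa_\tau+G\pa_{\sigma_1},\qquad E_2=\tau\pa_f-\sigma_2\pa_{\sigma_1}+(G+\sigma_1)\pa_{\sigma_2}.
\]
Thus (S) holds, with $\lambda_0\equiv0$ of multiplicity two. We compute
\[
E_3:=[E_1,E_2]=\tau\pa_f+G\pa_{\sigma_2},\qquad [E_1,E_3]=\tau\pa_f,\qquad [E_2,E_3]=G\pa_{\sigma_1}.
\]
At the reference state $E_3=E_2$, so the brackets of length two give no new direction. Those of length three give both missing directions. Theorem \ref{T2} applies with $n'=6$ and $s=3$. In particular, boundary controls can produce arbitrary and independent profiles of deformation and of stress, provided that these are close enough to the reference state in $C^4$.

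\medskip
\noindent{\bf Model 3:} gas dynamics in Lagrangian coordinates, with entropy $S$ and $\pa_\tau P<0$:
\[
\pa_t\tau=\pa_xv,\qquad \pa_tv+\pa_xP(\tau,S)=0,\qquad \pa_tS=0 .
\]
Here (R) fails, $n'=2$ and $s=1$. Theorem \ref{T2} says that, near a constant state, equality of the entropy profiles is the only constraint. This agrees with the partial controllability result of \cite{WY08}.

\appendix
\section{Proof of Proposition \ref{span}}

The fields $\hat r_j$ are tangent to $\R^{n'}\times\{0\}$ and do not depend on the last $n-n'$ coordinates. So we may work in $\R^{n'}$, where they satisfy the rank condition at $0$. By Krener's construction \cite{Krener}, there are indices $k_1,\dots,k_{n'}$ such that the map
\[
(t_1,\dots,t_{n'})\mapsto\hat\Phi_{k_{n'}}(t_{n'},\cdot)\circ\dots\circ\hat\Phi_{k_1}(t_1,\cdot)(0)
\]
has rank $n'$ at some point with positive coordinates. Let $\Psi_\sigma$ be the corresponding broken flow, and put
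\[
b_l(\sigma)=D\Psi_\sigma(0)^{-1}\,\hat r_l(\Psi_\sigma(0)).
\]
The partial derivatives of the map above are the vectors $D\Psi_{\sigma_*}(0)\,b_{k_q}(t_1+\dots+t_q)$. Hence the vectors $b_l(\sigma)$, for $1\le l\le p$ and $0\le\sigma\le\sigma_*$, span $\R^{n'}$.

We have $b_l(0)=e_l$. On an arc that follows $\hat r_k$,
\[
b_l'(\sigma)=D\Psi_\sigma(0)^{-1}\,[\hat r_k,\hat r_l](\Psi_\sigma(0)).
\]
So $e_1,\dots,e_p$ and these derivatives span $\R^{n'}$. Choose $d$ of the derivatives that complete $e_1,\dots,e_p$ to a basis, and order them by increasing $\sigma$.

It remains to check that only pairs with different speeds have been chosen. If $c_k=c_l$, then (S) gives $[r_k,r_l]=\sum_{q=1}^pf_qr_q$ for the unscaled fields, with smooth coefficients $f_q$. After rescaling,
\[
[r_k^\eps,r_l^\eps]=\eps\sum_{q=1}^pf_q(\Delta_\eps u)\,r_q^\eps .
\]
Thus $[\hat r_k,\hat r_l]=0$, and such a pair cannot contribute a basis vector. \qed

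\begin{thebibliography}{99}

\bibitem{Bellaiche} A. Bella\"iche, The tangent space in sub-Riemannian geometry, in \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, Basel, 1996, pp. 1--78.

\bibitem{Boillat} G. Boillat, Chocs caract\'eristiques, C. R. Acad. Sci. Paris S\'er. A 274 (1972), pp. 1018--1021.

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, Amer. Math. Soc., Providence, 2007.

\bibitem{CGW} J.-M. Coron, O. Glass, Z. Wang, Exact boundary controllability for 1-D quasilinear hyperbolic systems with a vanishing characteristic speed, SIAM J. Control Optim. 48 (2009/10), pp. 3105--3122. Numbering as in arXiv:0902.2568.

\bibitem{Glass} O. Glass, On the controllability of the non-isentropic 1-D Euler equation, J. Differential Equations 257 (2014), pp. 638--719.

\bibitem{HW} L. Hu, Z. Wang, On boundary control of a hyperbolic system with a vanishing characteristic speed, ESAIM Control Optim. Calc. Var. 22 (2016), pp. 134--147.

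\bibitem{Jean} F. Jean, \emph{Control of Nonholonomic Systems: from Sub-Riemannian Geometry to Motion Planning}, Springer, Cham, 2014.

\bibitem{John} F. John, Formation of singularities in one-dimensional nonlinear wave propagation, Comm. Pure Appl. Math. 27 (1974), pp. 377--405.

\bibitem{Krener} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974), pp. 43--52.

\bibitem{Li} T. Li, \emph{Controllability and Observability for Quasilinear Hyperbolic Systems}, AIMS Ser. Appl. Math. 3, AIMS, Springfield, 2010.

\bibitem{LR03} T. Li, B. Rao, Exact boundary controllability for quasi-linear hyperbolic systems, SIAM J. Control Optim. 41 (2003), pp. 1748--1755.

\bibitem{LR09} T. Li, B. Rao, Exact controllability for first order quasilinear hyperbolic systems with vertical characteristics, Acta Math. Sci. Ser. B 29 (2009), pp. 980--990.

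\bibitem{LY03} T. Li, L. Yu, Exact controllability for first order quasilinear hyperbolic systems with zero eigenvalues, Chinese Ann. Math. Ser. B 24 (2003), pp. 415--422.

\bibitem{LY85} T. Li, W. Yu, \emph{Boundary Value Problems for Quasilinear Hyperbolic Systems}, Duke Univ. Math. Ser. V, Durham, 1985.

\bibitem{MR} A. Majda, R. Rosales, Resonantly interacting weakly nonlinear hyperbolic waves. I. A single space variable, Stud. Appl. Math. 71 (1984), pp. 149--179.

\bibitem{Nagano} T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, J. Math. Soc. Japan 18 (1966), pp. 398--404.

\bibitem{RR82} J. Rauch, M. Reed, Nonlinear microlocal analysis of semilinear hyperbolic systems in one space dimension, Duke Math. J. 49 (1982), pp. 397--475.

\bibitem{RR85} J. Rauch, M. Reed, Striated solutions of semilinear, two-speed wave equations, Indiana Univ. Math. J. 34 (1985), pp. 337--353.

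\bibitem{Truesdell} C. Truesdell, Hypo-elasticity, J. Rational Mech. Anal. 4 (1955), pp. 83--133.

\bibitem{WY26} Z. Wang, W. Yang, Backstepping stabilization of a hyperbolic system with a zero characteristic speed, arXiv:2610.10835.

\bibitem{WY08} Z. Wang, L. Yu, Exact boundary controllability for a one-dimensional adiabatic flow system (in Chinese), Appl. Math. J. Chinese Univ. Ser. A 23 (2008), pp. 35--40.

\bibitem{ZLH} Y. Zhuo, Z. Liu, F. Huang, A geometric characterization of boundary controllability for hyperbolic conservation laws, arXiv:2612.50524.

\end{thebibliography}
\end{document}
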